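# The number of rounds needed by the ε-constraint method in robust multiple objective optimization

Claude

*Autonomous unpublished manuscript*

**Abstract**

Jiao and Lee find an efficient solution of a robust SOS-convex problem with $p$ objectives by solving $p$ ε-constraint problems one after another. We ask whether this chain can be shortened by solving many scalar problems at a time. We assume that a method sees the instance only through its scalar problems, and that the solver may return any optimal solution. In this model the chain cannot be shortened by even one step. For every bound on the number of problems per round, there are instances with linear data and polyhedral uncertainty that require $p$ rounds. This remains true for randomized methods, and when Tchebycheff and Pascoletti–Serafini problems are allowed. If a scalar problem may add up $k$ objectives while bounding the others, the exact number of rounds is $\lceil p/k\rceil$. Approximate efficiency needs far fewer rounds. For convex problems with closed upper image and normalized objectives, a randomized method finds a $\delta$-efficient solution in $O(p^{1/3}\log^2p\,\log(p/\delta))$ rounds of polynomially many ε-constraint problems. The exponent $1/3$ cannot be lowered.

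**Keywords** Multiobjective optimization · Robust optimization · ε-constraint method · Parallel oracle complexity

**Mathematics Subject Classification** 90C29 · 90C25 · 90C60

## 1 Introduction

Let $K:=\{x\in\mathbb R^n: g_i(x,u_i)\le0\ \ \forall u_i\in\mathcal U_i,\ i\in I\}$, and consider the robust problem with $p\ge2$ objectives

$$\text{(RMP)}\qquad \min\ f(x):=\big(f_1(x),\dots,f_p(x)\big)\quad\text{s.t. } x\in K.$$

Jiao and Lee (2021) study (RMP) when the $f_j$ and $g_i(\cdot,u_i)$ are SOS-convex polynomials, $g_i$ is affine in $u_i$, and the $\mathcal U_i$ are compact restricted spectrahedra. Under a Slater condition and a strict feasibility condition, they solve each *ε-constraint problem*

$$(\mathrm{RP}_j(\epsilon))\qquad \min\ f_j(x)\quad\text{s.t. } f_l(x)\le\epsilon_l\ (l\ne j),\quad x\in K,$$

where $\epsilon\in\mathbb R^p$, by one semidefinite program.

One such problem guarantees only weak efficiency. Their Theorem 3.3 therefore starts from $x_{(0)}\in K$ and, for $j=1,\dots,p$, takes any optimal solution $x_{(j)}$ of $(\mathrm{RP}_j(f(x_{(j-1)})))$. The last point $x_{(p)}$ is efficient. Each problem in this chain must wait for the preceding one. We determine how much of this waiting is unavoidable when many problems can be solved in the same *round*.

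Three lines of earlier work bear on the question.

- If all $p$ objectives may be added, one scalar problem suffices. This is the hybrid method; see Ehrgott (2005), and Lee et al. (2021) for convex polynomials. Our question is what it costs to use scalarizations that do not add them all. Lower bounds are known for approximating a whole Pareto curve (Daskalakis et al. 2016) and for reaching Pareto stationarity with gradients (Sampaio 2025). We know of none for the rounds of scalarizations needed to obtain one efficient solution.
- The discrete analogue is to find a maximal member of a down-closed family of subsets of $\{1,\dots,p\}$ by membership tests. Karp et al. (1988) gave a randomized algorithm with $O(\sqrt p)$ rounds, and a lower bound of $\Omega((p/\log p)^{1/3})$ for polynomially many tests. Applied on successively finer grids, their algorithm finds a $\delta$-efficient solution in $O(\sqrt p\log(1/\delta))$ rounds. Better exponents are known for matroids, beginning with Khanna et al. (2025), but convex sets need not have a matroid exchange property.
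- An $\ell_\infty$-Lipschitz convex function can be minimized over a cube to accuracy $\eta$ in $\widetilde O(p^{1/3}\eta^{-2/3})$ rounds (Chakrabarty et al. 2023). For lower bounds, see Nemirovski (1994). Neither result settles our question. Minimizing the sum of the objectives requires $\eta=\delta/p$, for which the upper bound exceeds $p$. The lower bounds concern a prescribed function, whereas we accept any efficient solution.

Our contributions, in the oracle model of Section 2, are as follows.

(i) The chain of Jiao and Lee has optimal length, whatever the number of problems per round. More generally, if each scalar problem explores a $k$-dimensional affine subspace of the objective space, exactly $\lceil p/k\rceil$ rounds are needed in the worst case (Theorem 3.1). The hard instances are linear and belong to their class.

(ii) For convex problems satisfying assumption (A) below, a randomized method finds a $\delta$-efficient solution in $O(p^{1/3}\log^2p\,\log(p/\delta))$ rounds of polynomially many ε-constraint problems (Theorem 4.1). When $\delta<1/2$ and $1/\delta$ is polynomially bounded in $p$, this is optimal up to logarithmic factors (Theorem 4.2).

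Section 2 describes the model. Sections 3 and 4 prove (i) and (ii). Section 5 works through a small example, and Section 6 concludes.

## 2 Notation and preliminaries

Inequalities between vectors are componentwise. The unit vectors are $e_j$, the all-ones vector is $\mathbf 1$, and $\|\cdot\|$ is the Euclidean norm. We write $v_{[1]}\ge\dots\ge v_{[p]}$ for the sorted entries of $v\in\mathbb R^p$, and $v(A):=\sum_{j\in A}v_j$. Logarithms are natural.

Throughout, $K$ and the $f_j$ are convex and a point $x_{(0)}\in K$ is given. The set of attainable gains

$$Z:=f(x_{(0)})-\big(f(K)+\mathbb R^p_+\big)$$

is convex and contains $0$. It is *down-closed*: $z'\le z\in Z$ implies $z'\in Z$. We assume:

**(A)** $Z$ is closed and $Z\cap\mathbb R^p_+\subseteq[0,1]^p$.

For polynomial objectives and compact $K$, this holds after rescaling $f$. For $z\in Z$ put

$$r_j(z):=\sup\{t: z+te_j\in Z\}.$$

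The function $r_j$ is nonincreasing in $z$.

**Definition 2.1** Let $\delta\ge0$. A point $z$ is *$\delta$-efficient* if $z\in Z$ and $r_j(z)\le\delta$ for all $j$. A point $x\in K$ is a *$\delta$-efficient solution* if $f(x_{(0)})-f(x)$ is $\delta$-efficient.

Thus no objective can be improved by more than $\delta$ without worsening another. The case $\delta=0$ is ordinary efficiency.

For $\epsilon=f(x_{(0)})-z$, the optimal value of $(\mathrm{RP}_j(\epsilon))$ determines the intersection of $Z$ with the line $z+\mathbb Re_j$. In particular, it decides whether $z\in Z$ and gives $r_j(z)$. Our lower bounds allow more general queries.

**Definition 2.2** A *$k$-section method of width $Q$* is a possibly randomized procedure that works in rounds. In each round it names at most $Q$ affine subspaces $L\subseteq\mathbb R^p$ of dimension at most $k$, and is then told the sets $L\cap Z$. It has no other access to the instance. After the last round it outputs a point of $\mathbb R^p$.

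Only rounds and queries are counted. Scalar problems are solved exactly, and computation between rounds is unrestricted.

In all our hard instances $f(x)=-x$, $x_{(0)}=0$ and $K=Z$. Each of the following problems can then be answered from one section $L\cap Z$, with an optimal solution in $L$ whenever one exists.

- The ε-constraint problem, with $k=1$.
- The problem $\min\{t: f(x)\le b+td,\ x\in K\}$ of Pascoletti and Serafini (1984), with $k=1$. This includes the weighted Tchebycheff problem without an augmentation term.
- The minimization of a weighted sum of $k$ objectives under upper bounds on all the others, and possibly on those $k$ as well.

A lower bound for section methods therefore applies to every method that is built from these problems and works whichever optimal solutions the solver returns. Some convention on ties is necessary, since a solver that always returned an efficient solution would leave nothing to do.

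We use one standard inequality for sampling without replacement.

**Proposition 2.1** (Hoeffding 1963) *Let $J$ be a finite set, $z\in[0,1]^J$, and let $A$ be a uniformly random $a$-element subset of $J$. Then $\Pr(|z(A)-\mathbb Ez(A)|\ge t)\le2e^{-2t^2/a}$ for all $t>0$.*

## 3 Finding efficient solutions of (RMP)

We construct $p$ robust constraints, called *levels*. Level $m+1$ removes only a thin region near certain intersections of the facets of level $m$. A line is unlikely to meet this region before level $m$ is known, yet every efficient solution lies on level $p$. Revealing an instance one layer per round is the scheme of Karp et al. (1988) and Nemirovski (1994). The construction below makes it last for $p$ rounds at any width.

For $1\le m\le p$ define the ordered weighted average

$$G_m(v):=\sum_{i=1}^{m-1}2^{-i}v_{[i]}+2^{-(m-1)}v_{[m]},\qquad v\in\mathbb R^p.$$

Its weight vector $\omega^m\in\mathbb R^p_+$, padded with zeros, is nonincreasing and has sum $1$. Hence $G_m$ is the maximum of the linear forms obtained by permuting $\omega^m$. It is convex and nondecreasing, and

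$$G_m(v+t\mathbf 1)=G_m(v)+t, \tag{1}$$

$$G_m(v)-G_{m+1}(v)=2^{-m}\big(v_{[m]}-v_{[m+1]}\big)\ge0\qquad(m<p). \tag{2}$$

Fix an integer $Q\ge1$ and put

$$N:=100\,Q\,p^2\,p!,\qquad B:=2^{p+2}N,\qquad \rho_m:=NB^{-m}.$$

Choose $\theta^1,\dots,\theta^p$ independently and uniformly from $\{N+1,\dots,2N\}^p$. Let $c^0:=\mathbf 1$ and $c^m:=c^{m-1}-B^{-m}\theta^m$. For $m<l\le p$, the number $S:=\rho_{m+1}+\dots+\rho_l$ satisfies

$$S\mathbf 1\le c^m-c^l\le2S\mathbf 1,\qquad \rho_{m+1}\le S\le\tfrac43\rho_{m+1}. \tag{3}$$

Our random instance is

$$\text{(H)}\qquad\min\ (-x_1,\dots,-x_p)\quad\text{s.t. } G_m(x-c^m)\le0,\quad m=1,\dots,p.$$

This is an instance of (RMP) with affine data. Indeed, if $\mathcal U$ is the polytope of doubly stochastic $p\times p$ matrices, Birkhoff's theorem shows that level $m$ is equivalent to

$$\sum_{i,j}u_{ij}\,\omega^m_i\,(x_j-c^m_j)\le0\qquad\forall u\in\mathcal U.$$

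In the coordinates $u_{ij}$ with $i,j<p$, the set $\mathcal U$ is given by a diagonal linear matrix inequality that is strictly feasible at $u_{ij}=1/p$.

Since $c^m\ge\frac12\mathbf 1$, the point $x_{(0)}=0$ satisfies all the robust constraints strictly. The feasible set $K$ is down-closed and contained in $\{x\le\mathbf 1\}$, so $Z=K$ and (A) holds. The data are rational numbers with $O(p^2\log p+p\log Q)$ bits.

The first lemma shows that efficiency forces level $p$ to be active.

**Lemma 3.1** *Let $x\in K$ and $0<s\le\rho_p/5$. If $G_p(x-c^p)\le-s$, then $x+se_j\in K$ for some $j$.*

*Proof* Choose $j$ minimizing $(x-c^p)_j$. By monotonicity and (1), the point $x+se_j$ satisfies level $p$.

Let $m<p$, $v:=x-c^m$ and $w:=v+se_j$. By (3), any two entries of $c^m-c^p$ differ by at most $\frac43\rho_{m+1}$. The choice of $j$ therefore gives

$$w_j\le v_{[p]}+\tfrac43\rho_{m+1}+s.$$

If $w_j<w_{[m]}$, the $m$ largest entries of $w$ are entries of $v$. Hence $G_m(w)\le G_m(v)\le0$.

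Otherwise,

$$w_{[m]}-w_{[m+1]}\le w_j-v_{[p]}\le\tfrac43\rho_{m+1}+s.$$

Since $x$ satisfies level $m+1$ and $v\le x-c^{m+1}-\rho_{m+1}\mathbf 1$, we also have $G_{m+1}(w)\le-\rho_{m+1}+s$. Now (2) yields

$$G_m(w)\le-\rho_{m+1}+s+\tfrac12\big(\tfrac43\rho_{m+1}+s\big)=-\tfrac13\rho_{m+1}+\tfrac32s<0.\qquad\square$$

The second lemma shows that a $k$-dimensional query is unlikely to see more than $k$ new levels.

**Lemma 3.2** *Let $m,k\ge1$ and $m+k\le p$. Fix $\theta^1,\dots,\theta^{m-1}$ and an affine subspace $L$ of dimension at most $k$. With probability at least $1-p\,p!/N$, every $x\in L$ that satisfies level $m$ satisfies all levels $l\ge m+k$ strictly.*

*Proof* Suppose that $x\in L$ satisfies level $m$ and that $G_l(x-c^l)\ge0$ for some $l\ge m+k$. Put $v:=x-c^m$ and $\tau:=3\rho_{m+1}$. By (1)–(3),

$$-\tau\le G_l(v)\le G_{m+k}(v)\le G_m(v)\le0.$$

Summing (2) gives

$$\sum_{i=m}^{m+k-1}2^{-i}(v_{[i]}-v_{[i+1]})\le\tau.$$

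Thus $0\le v_{[m]}-v_{[m+h]}\le2^{p-1}\tau$ for $h=0,\dots,k$. Let $\pi$ be a permutation with $v_{\pi(i)}=v_{[i]}$ for all $i$. The numbers

$$T_h:=v_{\pi(m+h)}+\sum_{i<m}2^{m-1-i}v_{\pi(i)}=2^{m-1}G_m(v)-\big(v_{[m]}-v_{[m+h]}\big)$$

then lie in $[-2^p\tau,0]=[-\frac34B^{-m},0]$.

Since $v=x-c^{m-1}+B^{-m}\theta^m$, the first expression for $T_h$ has the form

$$B^mT_h=\theta^m_{\pi(m+h)}-\psi_h(x).$$

Here $\psi=(\psi_0,\dots,\psi_k):L\to\mathbb R^{k+1}$ is an affine map determined by $\pi$, $c^{m-1}$ and $\theta^m_{\pi(1)},\dots,\theta^m_{\pi(m-1)}$. As $B^mT_h\in(-1,0]$, we obtain

$$\theta^m_{\pi(m+h)}=\lfloor\psi_h(x)\rfloor,\qquad h=0,\dots,k. \tag{4}$$

It remains to bound the probability that (4) holds for some $\pi$ and some $x\in L$. Fix $\pi$ and condition on $\theta^m_{\pi(1)},\dots,\theta^m_{\pi(m-1)}$. The left side of (4) is then uniform on a set of $N^{k+1}$ integer vectors, and $\psi(L)$ lies in a fixed hyperplane of $\mathbb R^{k+1}$.

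Solve the equation of this hyperplane for a coordinate whose coefficient has largest modulus. Once the integer parts of the other $k$ coordinates are prescribed, this coordinate ranges in an interval of length at most $k$. Its integer part therefore takes at most $k+1$ values. So at most $(k+1)N^k$ of the integer vectors can satisfy (4), and the probability is at most $(k+1)/N\le p/N$. A union bound over $\pi$ finishes the proof. □

We can now determine the number of rounds exactly.

**Theorem 3.1** *Let $p\ge2$, $k\ge1$ and $Q\ge1$ be integers.*

(i) *Under* (A), *a deterministic $k$-section method of width $1$ finds an efficient point in $\lceil p/k\rceil$ rounds.*

(ii) *Let $0\le\delta<(2B)^{-p}$. On the random instance* (H), *every $k$-section method of width $Q$ with fewer than $\lceil p/k\rceil$ rounds outputs a $\delta$-efficient point with probability at most $1/100$. In particular, for each such method there is a fixed instance on which this bound holds.*

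*Proof* (i) This is the block version of the chain of Jiao and Lee. Split the objectives into $\lceil p/k\rceil$ blocks of size at most $k$, and start at $z=0$. For each block $J$ in turn, replace $z$ by a maximizer of $z'(J)$ among the points $z'\in Z$ with $z'\ge z$ that agree with $z$ outside $J$. Afterwards $r_j(z)=0$ for $j\in J$. These equalities persist because $z$ only increases.

(ii) Let the method use $T$ rounds, where $Tk<p$, and fix its random choices. Consider the *truncated run*, in which the queries of round $t$ are answered using only levels $1,\dots,tk$.

In this run, the queries of round $t$ depend only on $\theta^1,\dots,\theta^{(t-1)k}$. Apply Lemma 3.2 to each of them with $m=(t-1)k+1$, noting that $m+k=tk+1\le p$. Except with probability $TQp\,p!/N$, every truncated answer is also the true answer. In that case, by induction on $t$, the true and truncated runs coincide.

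The output $x$ of the truncated run is independent of $\theta^p$. Put $s:=(2B)^{-p}$. Every weight of $G_p$ is at least $2^{1-p}$, so increasing $\theta^p_1$ by $1$ increases $G_p(x-c^p)$ by at least $2s$. Hence

$$\Pr\big(G_p(x-c^p)\in[-s,0]\big)\le1/N.$$

Outside this event, either $x\notin K$, or Lemma 3.1 gives $r_j(x)\ge s>\delta$ for some $j$. The success probability is thus at most

$$\frac{TQp\,p!+1}{N}\le\frac1{100}.\qquad\square$$

For $k=1$, the theorem says that the $p$ steps in Theorem 3.3 of Jiao and Lee (2021) cannot be replaced by $p-1$ rounds of any fixed width.

**Remark 3.1** The lower bound persists if the solver also returns Lagrange multipliers or infeasibility certificates of its own choice. Whenever a truncated answer is correct, multipliers and certificates for the truncated system are valid for the full system, with weight zero on the omitted levels.

**Remark 3.2** Theorem 3.4 of Jiao and Lee (2021) assumes the Slater condition for every problem in the chain, including its bounds on the objectives. Under that stronger hypothesis $x_{(1)}$ is already efficient.

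To see this, suppose that $x\in K$ satisfies $f(x)\le f(x_{(1)})$ and $f_j(x)<f_j(x_{(1)})$. Optimality of $x_{(1)}$ gives $j\ge2$. A Slater point $\hat x$ of the $j$th problem satisfies $f_l(\hat x)<f_l(x_{(j-1)})\le f_l(x_{(1)})$ for all $l\ne j$. Moving slightly from $x$ towards $\hat x$ gives a point strictly better than $x_{(1)}$ in every objective, a contradiction.

So the later steps matter only when this hypothesis fails. For (H) the scalar problems are linear programs, and its failure causes no duality gap.

## 4 Finding approximately efficient solutions of (RMP)

We now use convexity to shorten the chain when a tolerance $\delta>0$ is allowed. For a nonempty index set $A$ and $w\in\mathbb R^A_+$, write

$$\operatorname{gm}(w):=\Big(\prod_{j\in A}w_j\Big)^{1/|A|}.$$

Vectors in $\mathbb R^A$ are extended by zeros when necessary.

Maximizing $\operatorname{gm}$ over the remaining gains is the bargaining problem of Nash (1950). We will show that a solution within a constant factor makes enough progress. In logarithmic coordinates, such a solution requires only constant accuracy for an $\ell_\infty$-Lipschitz convex function.

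Steps 2 and 3 of the next proof follow known techniques: smoothing and local sampling (Bubeck et al. 2019; Carmon et al. 2023; Chakrabarty et al. 2023), and accelerated minimization over balls (Carmon et al. 2020, 2022). We give the details because our oracle supplies only approximate function values.

**Lemma 4.1** *Assume* (A). *Let $z\in Z\cap\mathbb R^p_+$, and let $A$ be a set of $a\ge1$ indices whose values $r_j:=r_j(z)$ are known and positive. Put $C:=\{w\in\mathbb R^A_+:z+w\in Z\}$. For every fixed $c>0$, one can find $w\in C$ in $O(a^{1/3}\log^2p)$ rounds of $p^{O(1)}$ ε-constraint problems such that, with probability at least $1-p^{-c}$,*

$$\operatorname{gm}(w)\ge e^{-5}\max_C\operatorname{gm}.$$

*Proof* Let $\eta=p^{-c'}$, where $c'$ is a sufficiently large constant.

*Step 1: logarithmic coordinates.* The set $C$ contains $\operatorname{conv}\{0,r_je_j:j\in A\}$ and lies in $\prod_{j\in A}[0,r_j]$. For $s\in\mathbb R^A$ let $w(s):=(r_je^{s_j})_{j\in A}$ and

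$$\ell(s):=\min\{t:e^{-t}w(s)\in C\},\qquad \varphi(s):=\ell(s)-s(A)/a.$$

Then $\max_js_j\le\ell(s)\le\max_js_j+\log a$. In particular, $\varphi\ge0$ and $\varphi(0)\le\log a$.

A componentwise weighted geometric mean of two points of $C$ lies below the corresponding arithmetic mean, and so belongs to $C$. Hence $\ell$ is convex. It is also nondecreasing and satisfies $\ell(s+t\mathbf 1)=\ell(s)+t$. Thus $\varphi$ is convex and $2$-Lipschitz for $\|\cdot\|_\infty$. Moreover,

$$\operatorname{gm}\big(e^{-\ell(s)}w(s)\big)=\operatorname{gm}(r)\,e^{-\varphi(s)}. \tag{5}$$

Let $w^*>0$ maximize $\operatorname{gm}$ on $C$. Its optimality condition is $\sum_jw_j/w_j^*\le a$ for all $w\in C$. Taking $w=r_je_j$ shows that $r_j/a\le w_j^*\le r_j$. By (5), the point $s^*$ with $w(s^*)=w^*$ minimizes $\varphi$, and $\|s^*\|_\infty\le\log a$.

To evaluate $\varphi$, test in one round whether $e^{-t}w(s)\in C$ for

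$$t=\max_js_j+i\eta,\qquad 0\le i\le\lceil\eta^{-1}\log a\rceil.$$

Let $\tilde\ell(s)$ be the least successful $t$, and put $\tilde\varphi(s):=\tilde\ell(s)-s(A)/a$. Then $\varphi\le\tilde\varphi\le\varphi+\eta$. It suffices to find $s$ with $\tilde\varphi(s)\le\varphi(s^*)+5$ and return $e^{-\tilde\ell(s)}w(s)$.

*Step 2: one round describes a ball.* Put $\Lambda:=\log(2p)>1$ and $\sigma:=\Lambda^{-1/2}$. For a standard Gaussian vector $\xi\in\mathbb R^A$, let $\Phi(s):=\mathbb E\varphi(s+\sigma\xi)$. This function is convex and $2$-Lipschitz. Jensen's inequality and the bound $\mathbb E\|\xi\|_\infty\le\sqrt{2\Lambda}$ give

$$\varphi\le\Phi\le\varphi+3. \tag{6}$$

Fix a center $y$. For $\|d\|\le1$, consider

$$X_d:=\tilde\varphi(y)+\big(\tilde\varphi(y+\sigma\xi)-\tilde\varphi(y)\big)e^{\langle\xi,d\rangle-\|d\|^2/2}.$$

Shifting the Gaussian shows that $\mathbb EX_d$ is within $\eta$ of $\Phi(y+\sigma d)$, and that

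$$\operatorname{Var}X_d\le e^{\|d\|^2}\,\mathbb E\big(2\|\xi+2d\|+1\big)^2=O(a).$$

The points at which $\tilde\varphi$ is evaluated do not depend on $d$.

Take $J$ independent batches of $O(a/\eta^2)$ samples of $\xi$. By Chebyshev's inequality, each batch mean is within $\eta$ of $\mathbb EX_d$ with probability at least $3/4$. The median of the batch means therefore has this accuracy with probability at least $1-e^{-J/8}$.

Apply this to every $d$ in an $\eta$-net of the unit ball with at most $(3/\eta)^a$ points, and extend the estimates using a nearest net point. With $J=p^{O(1)}$, one round thus gives a function $\tilde\Phi$ such that

$$|\tilde\Phi(s)-\Phi(s)|\le4\eta\qquad\text{whenever }\|s-y\|\le\sigma. \tag{7}$$

The failure probability can be made smaller than any fixed power of $1/p$. We may therefore assume that (7) holds in all the iterations below.

*Step 3: acceleration.* Put

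$$\alpha:=a^{-1/3}\Lambda^{-1},\qquad\lambda:=2a^{-1/3},\qquad T:=\lceil2(\Lambda+8)/\alpha\rceil.$$

Then $\lambda\sigma^2/2=\alpha$ and $\lambda\alpha^2/2=1/(a\Lambda^2)$. Start with $s=v=0$ and repeat the following $T$ times.

1. Set $y:=(1-\alpha)s+\alpha v$, and obtain $\tilde\Phi$ on the ball of radius $\sigma$ about $y$.
2. Choose $s'$ that minimizes $\tilde\Phi+\frac\lambda2\|\cdot-y\|^2$ on this ball to within $\eta$.
3. Replace $v$ by $v+(s'-y)/\alpha$. Replace $s$ by $s'$ if $\tilde\Phi(s')$ is smaller than the stored estimate of $\Phi(s)$, and in that case store the new estimate.

The first ball supplies the initial estimate of $\Phi(0)$.

Write $\Gamma(s):=\Phi(s)-\Phi(s^*)$ and $D(v):=\|v-s^*\|^2/(a\Lambda^2)$. We claim that an iteration starting with $\Gamma(s)\ge1$ decreases $\Gamma(s)+D(v)$ by at least $\alpha/2$.

Let $\hat s$ be the exact minimizer of $\Phi+\frac\lambda2\|\cdot-y\|^2$ on the ball, and let $\hat v:=v+(\hat s-y)/\alpha$. By Lagrange duality, $\hat s$ minimizes $\Phi+\frac{\lambda'}2\|\cdot-y\|^2$ on all of $\mathbb R^A$ for some $\lambda'\ge\lambda$, where either $\lambda'=\lambda$ or $\|\hat s-y\|=\sigma$. For $q:=(1-\alpha)s+\alpha s^*$, strong convexity gives

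$$\Phi(\hat s)+\tfrac{\lambda'}2\|\hat s-y\|^2+\tfrac{\lambda'}2\|q-\hat s\|^2\le\Phi(q)+\tfrac{\lambda'}2\|q-y\|^2.$$

Here $q-y=\alpha(s^*-v)$, $q-\hat s=\alpha(s^*-\hat v)$ and $\Gamma(q)\le(1-\alpha)\Gamma(s)$. Subtract $\Phi(s^*)$, multiply by $\beta:=\lambda/\lambda'\in(0,1]$, and add $(1-\beta)\Gamma(s)$. This yields

$$\min\{\Gamma(s),\Gamma(\hat s)\}+D(\hat v)\le\Gamma(s)+D(v)-\beta\alpha\Gamma(s)-\tfrac\lambda2\|\hat s-y\|^2. \tag{8}$$

The two subtracted terms total at least $\alpha$, because $\beta=1$ or $\|\hat s-y\|=\sigma$.

It remains to account for the errors. By (7), $s'$ solves the exact ball problem to within $9\eta$, so $\|s'-\hat s\|^2\le18\eta/\lambda$. The comparison in item 3 loses at most $8\eta$. Also, $\Phi$ is $2$-Lipschitz, and all the vectors $v,\hat v$ have norm at most $T/\alpha=p^{O(1)}$. The new value of $\Gamma+D$ therefore exceeds the left side of (8) by at most $p^{O(1)}\sqrt\eta$, with an exponent independent of $c'$. For large $c'$ this is at most $\alpha/2$, which proves the claim.

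By (6), $\Gamma+D$ starts at no more than $\Lambda+4$ and never falls below $-3$. Hence some iteration starts with $\Gamma(s)<1$. The stored estimate never increases, so the final point satisfies $\Gamma(s)\le1+8\eta$. Consequently,

$$\tilde\varphi(s)\le\varphi(s^*)+4+9\eta\le\varphi(s^*)+5.$$

The number of rounds is $T+1=O(a^{1/3}\log^2p)$. □

Repeating these coarse steps gives high accuracy in every objective.

**Theorem 4.1** *Let $K$ and the $f_j$ be convex, assume* (A), *and let $0<\delta\le1/2$. There is a randomized method that solves $p^{O(1)}$ ε-constraint problems per round and returns a $\delta$-efficient solution $x$ with $f(x)\le f(x_{(0)})$. With probability at least $1-1/p$, it uses*

$$O\big(p^{1/3}\log^2p\,\log(p/\delta)\big)$$

*rounds. The implied constants are absolute.*

*Proof* If $\log(1/\delta)\ge p$, use the chain of $p$ problems. Otherwise, start with $z=0$ and repeat the following *phase*.

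1. In one round compute all $r_j:=r_j(z)$, and set $A:=\{j:r_j>\delta\}$.
2. If $A$ is empty, return the optimal solution just found for $(\mathrm{RP}_1(f(x_{(0)})-z))$.
3. Otherwise obtain $w$ from Lemma 4.1, put $w'_j:=\frac12(w_j+r_j/|A|)$ for $j\in A$, and replace $z$ by $z+w'$.

Convexity keeps $z$ in $Z$. Since $w'_j\ge\delta/(2p)$ on $A$, the method terminates. Its output satisfies $f(x)\le f(x_{(0)})-z$, and is $\delta$-efficient because the $r_j$ are nonincreasing.

To count the phases, suppose first that every call of Lemma 4.1 succeeds. Let $\kappa:=e^{-5}/4$ and $\delta_0:=\kappa\delta/(2p)$. For a phase with $A\neq\emptyset$, define

$$M:=\max_C\operatorname{gm},\qquad \Psi:=|A|\log(M/\delta_0).$$

Since $\delta/p\le M\le1$, we have

$$0\le\Psi\le|A|\log(1/\delta_0). \tag{9}$$

Also $\operatorname{gm}(w')\ge2\kappa M$.

Let the next phase have index set $A'\neq\emptyset$ and potential $\Psi'$, and let $v\in\mathbb R_+^{A'}$ be its maximizer of $\operatorname{gm}$. Then $A'\subseteq A$ and $w'+v\in C$. Define $\bar v\in\mathbb R^A_+$ to equal $v$ on $A'$ and $\kappa w'$ on $A\setminus A'$, so that $w'+\bar v\le(1+\kappa)(w'+v)$. The geometric mean is concave and homogeneous, hence superadditive. Therefore

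$$2\kappa M+\operatorname{gm}(\bar v)\le\operatorname{gm}(w'+\bar v)\le(1+\kappa)M.$$

As $\bar v_j\ge\delta_0$ on $A\setminus A'$, it follows that

$$\Psi'\le\sum_{j\in A}\log(\bar v_j/\delta_0)\le\Psi+|A|\log(1-\kappa)\le\Psi-\kappa|A|. \tag{10}$$

By (9) and (10), starting from $|A|=a$, the index set shrinks to size at most $a/2$ within $O(\log(p/\delta))$ phases. Each of these phases costs $O(a^{1/3}\log^2p)$ rounds. Summing over the successive halvings gives the stated bound.

This argument involves only the first $O(\log p\,\log(p/\delta))=O(p\log p)$ calls of Lemma 4.1. For a sufficiently large constant $c$, they all succeed with probability at least $1-1/p$. □

For the matching lower bound, we adapt the random partition of Karp et al. (1988) to queries along arbitrary real lines.

**Theorem 4.2** *Let $0\le\delta<1/2$, $H:=\log(200p^2Q)$ and $M:=\lfloor(p/(100H))^{1/3}\rfloor$, and suppose that $M\ge2$. There is a random instance of* (RMP) *with linear data and box uncertainty, satisfying* (A), *on which every $1$-section method of width $Q$ with at most $M-2$ rounds outputs a $\delta$-efficient point with probability at most $1/100$.*

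*Proof* Put $a:=\lfloor p/M\rfloor$ and $h:=\lceil\sqrt{2aH}\rceil+2$. Then $a\ge64M^2H$ and $h\le2\sqrt{aH}$, so $Mh\le a/2$. Choose disjoint $a$-element sets $A_1,\dots,A_M\subseteq\{1,\dots,p\}$ uniformly at random. Let $f(x)=-x$ and $x_{(0)}=0$, and define $K$ by

$$x\le\mathbf 1,\qquad\sum_{j\in A_i}u_jx_j\le ih\quad\forall u\in[0,1]^{A_i},\quad i=1,\dots,M.$$

Then $Z=K$ and (A) holds. Write $\bar x$ for $x$ with each entry clipped to $[0,1]$. For $x\le\mathbf 1$, the $i$th robust constraint reads $\bar x(A_i)\le ih$.

We may assume that the method uses exactly $M-2$ rounds. Fix its random choices and regard its output as a one-point query in round $M-1$. Consider the truncated run in which round $t$ is answered using $x\le\mathbf 1$ and the first $t$ robust constraints. Its queries in round $t$ depend only on $A_1,\dots,A_{t-1}$. Conditionally on these sets, each $A_i$ with $i\ge t$ is a uniform $a$-element subset of the remaining indices.

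As $x$ runs along a line, each entry of $\bar x$ is monotone. So $\bar x$ traces a curve of $\ell_1$-length at most $p$. Choose $p$ points such that every point of this curve is within $\ell_1$-distance $1$ of one of them. Apply Proposition 2.1, with deviation $\sqrt{aH/2}$, to each chosen point and each $A_i$ with $i\ge t$.

The total failure probability over all rounds and queries is at most $2M^2Qp\,e^{-H}\le1/100$. Outside this event, every point $x$ of every query in round $t$ satisfies

$$\bar x(A_i)\le\bar x(A_t)+\sqrt{2aH}+1\le\bar x(A_t)+h-1\qquad(i>t).$$

On the part of these queries where $x\le\mathbf 1$, constraint $t$ therefore implies every later constraint with slack at least $1$. Hence the true and truncated runs coincide.

If the output $x$ is feasible, it follows that $\bar x(A_M)\le Mh-1$. Since $Mh\le a/2$, some $j\in A_M$ has $x_j\le1/2$. Then $x+\frac12e_j\in K$, so $r_j(x)\ge1/2>\delta$. □

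## 5 A numerical example

We illustrate (H) for $p=3$. To keep the arithmetic short, we drop the normalization and use less widely separated scales than Theorem 3.1 prescribes.

**Example 5.1** Let $c^1=(100,100,100)$, $c^2=(80,82,90)$ and $c^3=(79,80,89)$. The three levels are:

| Level | Constraints |
|---|---|
| 1 | $x_1\le100,\quad x_2\le100,\quad x_3\le100$ |
| 2 | $x_1+x_2\le162,\quad x_1+x_3\le170,\quad x_2+x_3\le172$ |
| 3 | $2x_1+x_2+x_3\le327,\quad x_1+2x_2+x_3\le328,\quad x_1+x_2+2x_3\le337$ |

Start at $0$, and let the solver return the endpoint of each queried line. The chain visits

$$(100,0,0),\qquad(100,62,0),\qquad(100,62,65),$$

meeting one new level at each step. The last point is efficient, since it maximizes $2x_1+x_2+x_3$ over the feasible set.

There are two natural ways to try to save a round.

First, one can solve both remaining ε-constraint problems at $(100,0,0)$ simultaneously. They give $x_2=62$ and $x_3=70$. The combined point $(100,62,70)$ is efficient for levels 1 and 2, but violates level 3.

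Second, one can learn the ideal point $(100,100,100)$ in the first round and search along the diagonal through it in the second. This Tchebycheff problem has the optimal solution $(81,81,81)$, at which only $x_1+x_2\le162$ is active. It does not meet level 3, and it is dominated by $(81,81,84)$.

## 6 Conclusions

For methods that see (RMP) only through one-dimensional scalarizations and accept any optimal solution from the solver, the $p$ sequential steps of Jiao and Lee are optimal at every width. With $k$-dimensional scalarizations the exact number is $\lceil p/k\rceil$, which interpolates between their chain and the hybrid method. Under (A), with polynomial width and inverse-polynomial tolerance, the randomized round complexity is $p^{1/3}$ up to logarithmic factors.

We have not determined the dependence on $\delta$ between inverse-polynomial tolerances and the much smaller ones in Theorem 3.1. We also do not know whether a deterministic method can attain the exponent $1/3$.
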